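# SOLVING SUM OF LINEAR RATIOS PROBLEMS WITH $k$ BATCHES OF FIXED-DENOMINATOR LINEAR PROGRAMS: THE EXACT EXPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang and Shen minimize a sum of $p$ linear ratios by solving, one after another, $O(\varepsilon^{-p})$ linear programs in which the denominators are fixed. We ask how many such programs are needed when they are solved in $k$ parallel batches and are the only access to the feasible set. Each program, made feasible by slack variables, returns an optimal solution and its multipliers. For fixed $p\ge2$ and $k\ge1$, and fixed bounds on the ratios and denominators, the worst-case number is $\varepsilon^{-\nu_k}$ up to logarithmic factors, where
$$\nu_k=\frac{p-1}{2}\Big[1-\frac1p\Big(\frac2{p+1}\Big)^{k-2}\Big]^{-1}.$$
The algorithm is deterministic, and the lower bound also holds for randomized methods. The exponents decrease strictly to $(p-1)/2$, which no number of batches improves. Optimal values alone, taken on the box of denominator ranges, cannot give an exponent below $p-1$. Only the linear programs over the feasible set are counted.

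**Key words:** *sum of linear ratios, global optimization, Lagrange multipliers, parallel complexity, monotone map*

**Mathematics Subject Classification:** *90C32, 90C26, 90C60*

## 1 Introduction

We study the problem
$$(\mathrm P):\qquad v(\mathrm P)=\min_{x\in\Omega}\ \phi(x)=\sum_{i=1}^p\frac{f_i(x)}{g_i(x)},$$
where $p\ge2$, $\Omega$ is a nonempty polytope, and $f_i,g_i$ are affine. We assume that $g_i>0$ and $0\le f_i\le Mg_i$ on $\Omega$, with $M>0$. These sign conditions lose no generality [11]. After scaling, $g_i$ has range $[1,\bar t_i]$ on $\Omega$. Put $T^0=\prod_i[1,\bar t_i]$ and $\kappa=\max_i\bar t_i$. We regard $T^0$ and $M$ as given, since $3p$ preliminary linear programs provide them. A point $x\in\Omega$ is $\varepsilon$-optimal if $\phi(x)\le v(\mathrm P)+\varepsilon$.

Problem (P) arises in transportation, production planning and finance, and it is NP-hard [8]. Many global methods reduce it to linear programs that depend on a few parameters. Approximation schemes place the parameters on a grid [5, 16, 19]. With the Charnes–Cooper transformation [4], which removes one denominator, a grid needs $O(\varepsilon^{-(p-1)})$ programs. Branch and bound methods choose the parameters adaptively; see [11, 12] and their references. For one ratio plus a convex function, Xia et al. [20] built bounds from Lagrange multipliers and proved an $O(\varepsilon^{-1})$ estimate. Huang and Shen [11] extended this approach to every $p$. They fix the denominators at a vector $t$, solve one program $(\mathrm P_t)$ per iteration, and obtain $O(\varepsilon^{-p})$.

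That estimate is also met by a grid whose programs are all solved at once. Our purpose is to find what adaptivity and the multipliers of $(\mathrm P_t)$ can actually save. Suppose the programs are submitted in $k$ batches, each chosen after the earlier ones have been answered. Define
$$\nu_1=p,\qquad \nu_{k+1}=\frac{(p+1)\nu_k}{2(\nu_k+1)}.\tag{1.1}$$
The recursion is affine in $1/\nu_k$, and its solution is the formula in the abstract.

Table 1: The exponents $\nu_k$

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | limit |
|---|---|---|---|---|---|
| $p=2$ | 2 | 1 | 3/4 | 9/14 | 1/2 |
| $p=3$ | 3 | 3/2 | 6/5 | 12/11 | 1 |
| $p=5$ | 5 | 5/2 | 15/7 | 45/22 | 2 |

There are two contributions. First, for fixed $p,k,\kappa,M$, a deterministic algorithm finds an $\varepsilon$-optimal solution with $O(\varepsilon^{-\nu_k}\ln^{k-1}(1/\varepsilon))$ programs in $k$ batches (Theorem 4.3). Two batches already halve the exponent in [11], and three give an exponent below $p-1$. Second, any $k$-batch method that reaches $\Omega$ only through $(\mathrm P_t)$ needs at least a constant times $\varepsilon^{-\nu_k}$ programs (Theorem 5.2). For these subproblems we know of no earlier exponent below $p-1$, no earlier lower bound, and no earlier analysis of batches.

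Exponents equal to half a dimension are familiar from convex approximation [7, 15, 17] and from quadratic programs with few negative eigenvalues [18]. Our lower bounds concern $(\mathrm P_t)$ and do not restrict methods that use other subproblems. Batch models were studied for high-dimensional convex minimization in [6, 14], and Section 5 uses their device of hiding one piece of a maximum under another.

The value of $(\mathrm P_t)$ need not be convex in $t$, so we work with a monotone map built from the solutions and multipliers. The tools we borrow are enlargements of monotone maps [2, 3], Minty's change of variables [13], slowly varying norms [10, Section 1.4], and $\varepsilon$-nets [9]. The idea of counting regions by pairing primal and dual volumes comes from the work of Arya et al. [1] on convex bodies.

Section 2 constructs the monotone map, and Section 3 develops a covering technique for it. Section 4 gives the algorithm and its analysis. Section 5 presents worst-case examples, and Section 6 concludes.

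## 2 Equivalent Problem

The subproblem in [11] can be infeasible, so we first add slack variables. For $\xi=(x,s)\in\Omega\times R^p_+$, let
$$F_i(\xi)=f_i(x)+Ms_i,\qquad G_i(\xi)=g_i(x)+s_i.$$
The two-layer reformulation of [11], applied to the ratios $F_i/G_i$, is
$$(\mathrm{EP1}):\ \min_{t\in T^0}h(t),\qquad (\mathrm P_t):\ h(t)=\min\Big\{\psi(\xi,t)=\sum_{i=1}^p\frac{F_i(\xi)}{t_i}\ \Big|\ \xi\in\Omega\times R^p_+,\ G(\xi)\ge t\Big\}.$$
We allow $t$ in the larger box $\widehat T=\prod_i[1/2,2\bar t_i]$.

**Theorem 2.1.** *If $\xi=(x,s)$ is feasible for $(\mathrm P_t)$, then $\phi(x)\le\psi(\xi,t)$. If $x^*$ solves* (P)*, then $t^*=g(x^*)$ minimizes $h$ on $\widehat T$, and $h(t^*)=v(\mathrm P)$.*

*Proof.* Since $f_i\le Mg_i$, we have $f_i/g_i\le F_i/G_i\le F_i/t_i$. Hence $h\ge v(\mathrm P)$. The point $(x^*,0)$ gives equality at $t^*$. □

An *answer* to $(\mathrm P_t)$ consists of $h(t)$, an optimal solution $\xi$, and a multiplier $\lambda\ge0$ such that
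$$\psi(\xi',t)-\langle\lambda,G(\xi')-t\rangle\ge h(t)\quad\text{for all }\xi'\in\Omega\times R^p_+.\tag{2.1}$$
We fix one answer for each $t$. A *$k$-batch method* knows $f,g,T^0,M,\varepsilon$, and learns about $\Omega$ only through $k$ successive batches of answers with $t\in\widehat T$.

At an optimal solution $s_i=(t_i-g_i(x))_+$, so $0\le F_i(\xi)\le2M\kappa$. Letting $s_i'\to\infty$ in (2.1) gives $\lambda_i\le M/t_i$.

Put $d=p-1$, let $e$ be the last unit vector of $R^p$, and use the coordinates
$$u=u(t)=(z,\sigma),\qquad z_i=t_i/t_p\ \ (i\le d),\qquad \sigma=1/t_p.$$
From the answer at $t$, define
$$y_i=\sigma F_i(\xi)\ \ (i\le p),\qquad \mu_i=t_p\lambda_i\ \ (i\le d),\qquad \mu_p=t_p\big(h(t)-\langle\lambda,t\rangle\big).$$
Then $0\le y_i\le Y:=4M\kappa$. Finally, let
$$\Gamma_i(u)=\mu_i-\frac{Y-y_i}{z_i^2}\ \ (i\le d),\qquad \Gamma_p(u)=\mu_p.$$
On $u(\widehat T)$, the norm of $\Gamma$ is at most $M$ times a constant depending on $p$ and $\kappa$.

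For any map $\Gamma$ with values in $R^p$, write $[u,v]=\langle\Gamma(u)-\Gamma(v),u-v\rangle$. We use three terms.

- The map is *monotone* if $[u,v]\ge0$ for all $u,v$.
- A point $u$ is *critical* if some $r$ with $r_p=0$ satisfies $\langle\Gamma(v)-r,v-u\rangle\ge0$ for all $v$ in the domain.
- A set $S$ *encloses $u$ within $\varepsilon$* if $u\in\operatorname{conv}\{v\in S\mid[u,v]\le\varepsilon\}$.

**Theorem 2.2.** *The map $\Gamma$ is monotone, and $u^*=u(t^*)$ is critical. If $S$ encloses $u^*$ within $\varepsilon$, then the convex hull of the solutions $x$ returned at the points of $S$ contains an $\varepsilon$-optimal solution of* (P).

*Proof.* Let primes refer to the answer at $t'$, and regard $h$ as a function of $u$. From (2.1) and $G(\xi')\ge t'$ we get $\psi(\xi',t)\ge h(t)+\langle\lambda,t'-t\rangle$. Multiplication by $t_p/t_p'$ gives
$$D(u',u):=y_p'+\sum_{i\le d}\frac{y_i'}{z_i}-h(u)-\langle\mu,u'-u\rangle\ge0.$$
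Using $h(u)=y_p+\sum_{i\le d}y_i/z_i$, we find
$$[u,u']=D(u',u)+D(u,u')+\sum_{i\le d}(z_i-z_i')^2\Big(\frac{Y-y_i}{z_i^2z_i'}+\frac{Y-y_i'}{z_iz_i'^2}\Big).\tag{2.2}$$
All terms are nonnegative, so $\Gamma$ is monotone.

For $u=u^*\pm\delta e$ with small $\delta>0$, the inequality $D(u^*,u)\ge0$ gives $\pm\delta\,\Gamma_p(u)\ge h(u)-h(u^*)\ge0$. Let $r^\pm$ be limit points of $\Gamma(u^*\pm\delta e)$ as $\delta\downarrow0$. Both satisfy $\langle\Gamma(v)-r^\pm,v-u^*\rangle\ge0$ for all $v$, and $r_p^-\le0\le r_p^+$. A convex combination of them shows that $u^*$ is critical.

Now let $u^*=\sum_j\alpha_ju^j$ be a convex combination with $[u^*,u^j]\le\varepsilon$. Then $\bar\xi=\sum_j(\alpha_j\sigma^j/\sigma^*)\xi^j$ is also a convex combination, and $G(\bar\xi)\ge\sum_j\alpha_j\sigma^jt^j/\sigma^*=t^*$. By (2.2),
$$\psi(\bar\xi,t^*)=h(t^*)+\sum_j\alpha_jD(u^j,u^*)\le v(\mathrm P)+\varepsilon.$$
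Theorem 2.1 gives the last assertion. □

It is therefore enough to enclose all critical points of a bounded monotone map.

## 3 Covering Technique

We show that, after one batch, the critical points can be covered by smaller copies of the same problem. Let $B_a=[-a,a]^p$, and let $\Gamma$ be any monotone map on $B_3$ with $\|\Gamma\|_\infty\le1$. In this section, $C$ denotes constants that depend only on $p$.

For $\zeta=(u,r)\in B_3\times R^p$, put
$$Q(\zeta)=\langle u,r\rangle,\qquad m(\zeta)=\inf_{v\in B_3}\langle\Gamma(v)-r,v-u\rangle.$$
Then $m\le0$, and $m(u,\Gamma(u))=0$. The function $m-Q$ is an infimum of affine functions. Hence convex combinations satisfy the following transportation formula (compare [3]):
$$m\Big(\sum_j\alpha_j\zeta_j\Big)\ge\sum_j\alpha_jm(\zeta_j)-\frac12\sum_{j,l}\alpha_j\alpha_lQ(\zeta_j-\zeta_l).\tag{3.1}$$
Fix a *level* $\gamma\in(0,2]$. Applying (3.1) to a midpoint gives
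$$m(\zeta),\,m(\zeta')\ge-\gamma\quad\Longrightarrow\quad Q(\zeta-\zeta')\ge-4\gamma.\tag{3.2}$$

For $u\in B_2$, define the closed convex set $W(u)=\{r\mid m(u,r)\ge-\gamma\}$ and the norm
$$\|w\|_u=\gamma^{-1}\max_{r,r'\in W(u)}\langle r-r',w\rangle.$$
Taking for $v$ a vertex of $B_3$ with the signs of $r$ shows that $\|r\|_1\le5p+\gamma$ on $W(u)$. Also, $W(u)$ contains the $\ell_1$-ball of radius $\gamma/5$ about $\Gamma(u)$. Thus
$$\tfrac25\|w\|_\infty\le\|w\|_u\le2(1+5p/\gamma)\|w\|_\infty.\tag{3.3}$$
These norms are used only in the analysis.

**Lemma 3.1.** *Let $u\in B_2$ and $s=\|w\|_u$.*

(a) *If $s\le1/3$, then $[u,u+w]\le3\gamma s$.*

(b) *If $s\le1/10$ and $u+w\in B_2$, then $\frac12\|\cdot\|_u\le\|\cdot\|_{u+w}\le2\|\cdot\|_u$.*

*Proof.* (a) By (3.3), $u+w\in B_3$. Translate so that $u=0$ and $\Gamma(0)=0$, and fix $s'\in(s,1/2)$. By compactness, finitely many of the inequalities $\langle r,v\rangle\le\gamma+\langle\Gamma(v),v\rangle$ already bound the width of $W(0)$ in direction $w$ by $\gamma s'$. Linear programming duality gives weights $\alpha^\pm_v\ge0$ with
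$$\sum_v\alpha_v^\pm v=\pm w,\qquad \sum_v(\alpha_v^++\alpha_v^-)\big(\gamma+\langle\Gamma(v),v\rangle\big)\le\gamma s'.$$
Each family of weights has sum below $1/2$. Complete $2\alpha^\pm$ to probability distributions by adding mass at $0$. Let $r^\pm$ and $E^\pm$ be the resulting means of $\Gamma(v)$ and $\langle\Gamma(v),v\rangle$. Then $E^\pm\ge0$ and $E^++E^-\le2\gamma s'$.

Average the inequality $[v,v']\ge0$ over independent draws from the pairs of distributions $(-,-)$ and $(+,-)$, and then over $v$ drawn from $+$ with $v'=w$. This gives
$$2\langle r^-,w\rangle\ge-E^-,\qquad 2\langle r^+-r^-,w\rangle\ge-E^+-E^-,\qquad \langle\Gamma(w),w\rangle\le E^+-\langle r^+,w\rangle.$$
Hence $\langle\Gamma(w),w\rangle\le\frac32E^++E^-\le3\gamma s'$. Let $s'\downarrow s$.

(b) Put $r'=\Gamma(u+2w)$. For $r\in W(u)$, part (a) gives $\langle r'-r,2w\rangle\le8\gamma s$. By (3.1), $(r+r')/2\in W(u+w)$. This proves the first inequality.

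Next put $r^\pm=\Gamma(u\pm w)$, so that $\langle r^+-r^-,w\rangle\le6\gamma s$. Call $r\in W(u+w)$ good if $\langle r-r^-,w\rangle\le\gamma$. For good $r$, (3.1) gives $(r+r^-)/2\in W(u)$. The point $r^+$ is good. Hence every good $r$ satisfies $\langle r-r^+,w\rangle\le2\gamma s$, and so $\langle r-r^-,w\rangle\le8\gamma s<\gamma$. Since $W(u+w)$ is convex, all its points must be good. This proves the second inequality. □

For $c\in B_1$, write $O_c(a)=\{u\mid\|u-c\|_c\le a\}$. We have $O_c(1/20)\subset B_2$, and Lemma 3.1 gives
$$[v,v']\le3\gamma/5\qquad\text{for }v,v'\in O_c(1/20).\tag{3.4}$$
Choose $\|\cdot\|_c$-unit vectors $a_1,\dots,a_p$ with the largest absolute determinant. Cramer's rule gives
$$\|x\|_\infty\le\Big\|\sum_jx_ja_j\Big\|_c\le\|x\|_1.$$
Thus the dual basis vectors $a_j^*$ have dual norm one, and $\operatorname{vol}O_c(1)$ lies between $2^p|\det a|/p!$ and $2^p|\det a|$.

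Fix a reference simplex in the $\ell_1$-ball of radius $1/40$, with $0$ in its interior. By continuity there are constants $\rho\in(0,1/20]$ and $\beta>0$, depending only on $p$, with the following property. If each vertex moves by at most $\rho$ in every coordinate, the simplex remains nondegenerate and inside the $\ell_1$-ball of radius $1/20$, and all points of $B_{5\rho}$ have barycentric coordinates at least $\beta$. The *core* of a simplex is the set where all barycentric coordinates are at least $\beta$.

The next lemma contains the two counts that determine $\nu_k$.

**Lemma 3.2.** *Let $\mathcal N\subset B_1$ be such that the balls $O_c(\rho)$, $c\in\mathcal N$, are disjoint.*

(a) *If $\operatorname{vol}O_c(1)\le V$ for all $c\in\mathcal N$, then $|\mathcal N|\le CV\gamma^{-p}$.*

(b) *If $|\Gamma_p(c)|\le\gamma\|e\|_c/\rho$ for all $c\in\mathcal N$, then $|\mathcal N|\le C\gamma^{-d/2}\ln(4/\gamma)$.*

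*Proof.* Attach $2p$ segments in $R^{2p}$ to each $c$. The first $p$ lie in $\{c\}\times W(c)$ and have edge vectors $(0,\gamma a_j^*)$. They exist because $(W(c)-W(c))/\gamma$ is the dual unit ball. The other $p$ join the points $(c\pm\rho a_j,\Gamma(c\pm\rho a_j))$. Denote the edge vectors by $b_j=(b_j^u,b_j^r)$, and let $E_c$ be the Minkowski average of the $2p$ segments.

The set $E_c$ is a parallelotope of volume $(2\rho\gamma)^p/(2p)^{2p}$, because its edge matrix is block triangular. Its $u$-projection lies in $O_c(\rho)$ and has centre $c$.

By Lemma 3.1(a) and (3.4), $Q\le3\gamma/5$ on all differences of endpoints of the segments. Each point of $E_c$ puts weight $1/2$ on endpoints where $m=0$. So (3.1) gives $m\ge-\gamma$ on $E_c$.

Let $E_c'$ be the concentric copy of $E_c$ of half the size, and let $U$ be the union of the sets $E_c'$. They are disjoint, so
$$|\mathcal N|\gamma^p\le C\operatorname{vol}U.\tag{3.5}$$
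If $\zeta\in E_c'$, then $\zeta\pm b_j/(8p)\in E_c$. If also $\zeta+(w,0)\in U$, then (3.2) and $Q(b_j)\le\gamma$ yield
$$|\langle b_j^r,w\rangle|\le33p\gamma,\qquad j=1,\dots,2p.\tag{3.6}$$

(a) The first $p$ inequalities in (3.6) say that $|\langle a_j^*,w\rangle|\le33p$. Hence every section of $U$ with $r$ fixed has volume at most $CV$. Since $r$ is bounded on $U$, we get $\operatorname{vol}U\le CV$. Now use (3.5).

(b) Put $H_c=\max_j|\langle b_j^r,e\rangle|$. Then $2\gamma/5\le\gamma\|e\|_c\le pH_c$. The centre of $E_c$ lies in $\{c\}\times W(c)$, so its coordinate $r_p$ is within $\gamma\|e\|_c$ of $\Gamma_p(c)$. The hypothesis therefore gives $|r_p|+\gamma\le CH_c$ on $E_c$. By (3.6), a line with direction $(e,0)$ on which $r_p=\theta$ meets $U$ in length at most $C\gamma/(|\theta|+\gamma)$.

For fixed $\theta$, these lines are indexed by $(z,\tilde r)$, the first $d$ coordinates of $u$ and $r$. If two of them meet $U$, then $\langle z-z',\tilde r-\tilde r'\rangle\ge-4\gamma$ by (3.2). If moreover $z+\tilde r=z'+\tilde r'$, then $\|z-z'\|_2\le2\sqrt\gamma$. As $z+\tilde r$ is bounded on $U$, the indices of the lines that meet $U$ have measure at most $C\gamma^{d/2}$. Integration over the bounded range of $\theta$ gives $\operatorname{vol}U\le C\gamma^{1+d/2}\ln(4/\gamma)$. Use (3.5) again. □

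We now describe one batch. Given $\gamma_0\in(0,1]$, put
$$V=(\rho/6p)^p\,\gamma_0^{(p+1)/2}.$$
Let $S\subset B_3$ meet every parallelotope in $B_3$ of volume at least $V$. Parallelotopes have finite VC-dimension, so the $\varepsilon$-net theorem [9] provides such a set with $|S|\le CV^{-1}\ln(1/V)$. It does not depend on $\Gamma$.

After evaluating $\Gamma$ on $S$, we know the set
$$\mathcal C=\{u\in B_1\mid\text{some }r\text{ with }r_p=0\text{ has }\langle\Gamma(v)-r,v-u\rangle\ge0\text{ for all }v\in S\},$$
which contains every critical point in $B_1$. For a nondegenerate simplex $\Delta$ with vertices in $S$, let $\omega(\Delta)$ be the maximum of $\gamma_0$ and the numbers $[v,v']$ over pairs of vertices.

**Lemma 3.3.** *For $0<\nu\le p$, there is a family of such simplices whose cores cover $\mathcal C$ and for which*
$$\sum_\Delta\omega(\Delta)^\nu\le C\gamma_0^{\nu-d/2}\ln(4/\gamma_0).$$

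*Proof.* Consider the levels $\gamma=2^j\gamma_0\le2$, $j\ge0$. Assign to each $u\in\mathcal C$ the least level at which $\operatorname{vol}O_u(1)\ge V/\rho^p$. By (3.3), any level in $[1,2]$ qualifies.

Among the points assigned to $\gamma$, choose a maximal set $\mathcal N_\gamma$ with disjoint balls $O_c(\rho)$. It is finite by (3.3). If $O_u(\rho)$ meets $O_c(\rho)$, two applications of Lemma 3.1(b) give $u\in O_c(5\rho)$. So the balls $O_c(5\rho)$ cover the points assigned to $\gamma$.

For $c\in\mathcal N_\gamma$, place the reference simplex at $c$ in the basis $a_1,\dots,a_p$. The allowed positions of each vertex form a parallelotope of volume $(2\rho)^p|\det a|\ge V$, which meets $S$. We obtain a simplex $\Delta_c\subset O_c(1/20)$ with vertices in $S$ whose core contains $O_c(5\rho)$. By (3.4), $\omega(\Delta_c)\le\gamma$.

Suppose $\gamma>\gamma_0$. Since $W(c)$ grows with the level, the unit ball at level $\gamma$ lies in twice the unit ball at level $\gamma/2$. Its volume is therefore at most $2^pV/\rho^p$. Lemma 3.2(a) gives
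$$|\mathcal N_\gamma|\gamma^\nu\le CV\gamma^{\nu-p}\le C\gamma_0^{\nu-d/2}.$$
There are at most $C\ln(4/\gamma_0)$ such levels.

Suppose $\gamma=\gamma_0$, and let $r$ witness $c\in\mathcal C$. At each vertex $v$ of $\Delta_c$,
$$\langle r-\Gamma(c),v-c\rangle\le[c,v]\le\gamma.$$
The same bound by $\gamma$ holds on $\Delta_c$, hence at $c\pm\rho e/\|e\|_c$. Since $r_p=0$, we get $|\Gamma_p(c)|\le\gamma\|e\|_c/\rho$. Lemma 3.2(b) bounds the contribution of this level as required. □

The last lemma turns each simplex into boundedly many problems of the original form. This needs some care, since $\Gamma$ may have a large skew-symmetric part.

**Lemma 3.4.** *From the values of $\Gamma$ at the vertices of $\Delta$, one can construct at most $C$ invertible affine maps $\Phi$ with $\Phi(B_3)\subset\Delta$, and for each of them a monotone map $\Gamma'$ on $B_3$, with these properties:*

(i) *$\|\Gamma'\|_\infty\le C\omega(\Delta)$, and $\Gamma'(x)$ is computable from $\Gamma(\Phi(x))$.*

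(ii) *$\langle\Gamma'(x)-\Gamma'(x'),x-x'\rangle=[\Phi(x),\Phi(x')]$.*

(iii) *Each critical point in the core of $\Delta$ equals $\Phi(x)$ for some $\Phi$ and some critical point $x\in B_1$ of the corresponding $\Gamma'$.*

*Proof.* Let $v_0,\dots,v_p$ be the vertices, and put $\omega=\omega(\Delta)$. For $w=\sum\theta_iv_i$ with $\sum\theta_i=0$, put $|w|=\sum|\theta_i|$. Let $L$ be the affine interpolant of $\Gamma$ at the vertices, with linear part $A$. Then
$$|\langle Aw,w\rangle|=\tfrac12\Big|\sum_{i,j}\theta_i\theta_j[v_i,v_j]\Big|\le\tfrac12\omega|w|^2.$$
Let $K=(A-A^\top)/2$ and $\tilde L(u)=L(v_0)+K(u-v_0)$. By polarization, $|\langle L(u)-\tilde L(u),w\rangle|\le C\omega|w|$ for $u\in\Delta$.

Suppose $u$ has barycentric coordinates at least $\beta/2$, and $\langle\Gamma(v_i)-r,v_i-u\rangle\ge0$ for all $i$. The numbers $\langle r-L(u),v_i-u\rangle$ are then at most $2\omega$. Their barycentric average is zero, so they are at least $-4\omega/\beta$. Consequently, for a constant $C_1$ depending only on $p$,
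$$|\langle r-\tilde L(u),w\rangle|\le C_1\omega|w|\quad\text{for all }w.\tag{3.7}$$
This applies to $r=\Gamma(u)$ and to any witness of criticality. Hence the critical points in the core lie in the part $Z$ of the core where $|\langle\tilde L(u),e\rangle|\le C_1\omega|e|$.

The set $Z$ has diameter at most $C$ in the norm
$$n(w)=\max\big\{|w|,\ |\langle Kw,e\rangle|/(\omega|e|)\big\},$$
and $n(e)=|e|$ because $K$ is skew-symmetric. Let $E$ be a matrix whose columns are $n$-unit vectors, whose last column is $e/|e|$, and whose absolute determinant is largest subject to this. By Cramer's rule and the triangle inequality, $\|E^{-1}w\|_\infty\le p\,n(w)$.

Put $\delta=\beta/(6p)$. Then $Z$ is covered by at most $C$ sets $\Phi(B_1)$, where $\Phi(x)=u^0+\delta Ex$ and $u^0\in Z$. All barycentric coordinates are at least $\beta/2$ on $\Phi(B_3)$.

Write $\delta E^\top\tilde L(\Phi(x))=b+K'x$. The matrix $K'$ is skew-symmetric. By the definitions of $Z$ and $n$, the entry $b_p$ and the entries in the last row and column of $K'$ are at most $C\omega$ in absolute value. Replace these entries by zero to obtain $b''$ and $K''$, and set
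$$\Gamma'(x)=\delta E^\top\Gamma(\Phi(x))-b''-K''x.$$
Now (3.7) gives (i), and the skew symmetry of $K''$ gives (ii). If $r$ witnesses that $\Phi(x)$ is critical, then $\delta E^\top r-b''-K''x$ has last coordinate zero and witnesses that $x$ is critical for $\Gamma'$. This gives (iii). □

## 4 Algorithm and its Theoretical Analysis

### 4.1 The $k$-batch algorithm

The following procedure takes a monotone map on $B_3$ with $\|\Gamma\|_\infty\le R$.

**Procedure $\mathrm{Enclose}_k(\Gamma,R,\varepsilon)$:**

**Step 0:** If $k=1$ or $R\le\varepsilon$, divide $B_1$ into the fewest equal cubes of side at most $\varepsilon/(2pR)$, evaluate $\Gamma$ at their vertices, and stop. Otherwise divide $\Gamma$ and $\varepsilon$ by $R$.

**Step 1:** Put $\nu=\nu_{k-1}$ and $\gamma_0=\varepsilon^{\nu/(\nu+1)}$. Evaluate $\Gamma$ on the set $S$ of Section 3.

**Step 2:** Among the families of simplices with vertices in $S$ whose cores cover $\mathcal C$, choose one minimizing $\sum\omega(\Delta)^\nu$.

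**Step 3:** Apply Lemma 3.4 to each chosen simplex. Run $\mathrm{Enclose}_{k-1}(\Gamma',C\omega(\Delta),\varepsilon)$ on all the resulting maps in parallel.

To apply it to (P), cover $u(T^0)$ by boxes $\{u^0\circ(\mathbf 1+x/20)\mid x\in B_1\}$ with $u^0\in u(T^0)$, where $\circ$ is the coordinatewise product. The number of boxes depends only on $p$ and $\kappa$. For $x\in B_3$, the corresponding $t$ is coordinatewise within a factor $23/17$ of a point of $T^0$, so $t\in\widehat T$. The map
$$x\mapsto(u^0/20)\circ\Gamma\big(u^0\circ(\mathbf 1+x/20)\big)$$
preserves the numbers $[u,v]$ and the critical points of the map in Section 2.

**KB Algorithm:**

**Step 1:** Run $\mathrm{Enclose}_k$ with tolerance $\varepsilon/2$ on all these maps in parallel. Each evaluation solves one program $(\mathrm P_t)$.

**Step 2:** Return a point minimizing $\phi$ to within $\varepsilon/2$ on the convex hull of the solutions $x$ obtained.

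Step 2 needs no further access to $\Omega$. It can be done, for example, by a grid over $T^0$ and linear programs in the convex weights. The other choices are finite computations with semialgebraic sets in fixed dimension. As in [11, Theorem 4.4], we count only the programs $(\mathrm P_t)$. We do not claim that the remaining work is small.

### 4.2 Convergence of KB Algorithm

**Theorem 4.1.** *$\mathrm{Enclose}_k$ uses at most $k$ batches, and the points it evaluates enclose every critical point in $B_1$ within $\varepsilon$. KB Algorithm returns an $\varepsilon$-optimal solution of* (P).

*Proof.* In Step 0, the vertices $v$ of a cube containing $u$ satisfy $[u,v]\le2R\|u-v\|_1\le\varepsilon$. Otherwise, Lemma 3.3 shows that the family in Step 2 exists, and its cores cover all critical points in $B_1$. Lemma 3.4(ii)–(iii) and induction on $k$ give the first assertion. The second follows from Theorem 2.2. □

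### 4.3 Computational complexity of KB Algorithm

**Lemma 4.2.** *With $X=2+R/\varepsilon$, $\mathrm{Enclose}_k$ makes at most $C_kX^{\nu_k}\ln^{k-1}X$ evaluations, where $C_k$ depends only on $p$ and $k$.*

*Proof.* The claim is clear if the procedure stops in Step 0. Otherwise we may take $R=1>\varepsilon$. By (1.1), $\gamma_0^{-(p+1)/2}=\varepsilon^{-\nu_k}$. Thus Step 1 makes $O(\varepsilon^{-\nu_k}\ln X)$ evaluations.

Every simplex has $\varepsilon\le\gamma_0\le\omega(\Delta)\le12p$, and $\nu=\nu_{k-1}\le p$. By induction and Lemma 3.3, the number of evaluations in Step 3 is
$$O\Big(\ln^{k-2}X\sum_\Delta\big(\omega(\Delta)/\varepsilon\big)^\nu\Big)=O\big(\varepsilon^{-\nu}\gamma_0^{\nu-d/2}\ln^{k-1}X\big).$$
Finally,
$$\nu-\frac{\nu(\nu-d/2)}{\nu+1}=\frac{(p+1)\nu}{2(\nu+1)}=\nu_k.\qquad\square$$

Combining Theorem 4.1, Lemma 4.2 and the bound on $\Gamma$ in Section 2 gives the upper bound.

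**Theorem 4.3.** *Let $p\ge2$, $k\ge1$ and $X=2+M/\varepsilon$. KB Algorithm is a deterministic $k$-batch method that finds an $\varepsilon$-optimal solution of* (P) *by solving $O(X^{\nu_k}\ln^{k-1}X)$ programs $(\mathrm P_t)$. The implied constant depends only on $p$, $k$ and $\kappa$. The result holds for every choice of optimal solutions and multipliers.*

## 5 Worst-Case Examples

All examples have $T^0=[1,2]^p$, and $M$ depends only on $p$. The size of Example 1 grows as $\varepsilon\to0$. A randomized method *succeeds* if, on every instance, it returns an $\varepsilon$-optimal solution with probability at least $2/3$.

We use the following observation. Take a random pair of instances with the same $f,g$, whose optimal values differ by more than $\varepsilon$. No output is correct for both. So a successful method, run with the same random bits on both, must receive different information with probability at least $1/3$.

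### 5.1 Instances defined by a convex function

Let $\mathcal L\subset[0.9,1.1]^d$ be finite. Let $A(u)$ be a maximum of finitely many affine functions whose coefficients, including constant terms, have absolute value at most $10p$. For $c\in\mathcal L$, put
$$T_c(z)=\|z\|_2^2-\|z-c\|_2^2,\qquad \chi_c(z)=\sum_{i\le d}\frac{2c_i(z_i-c_i)^2}{z_i}.$$
Then $T_c$ is affine, and $\chi_c$ is convex and nonnegative for $z>0$.

**Lemma 5.1.** *There are a constant $\Lambda=\Lambda(p)$ and instances $\Omega(A)$ of* (P)*, with $M=2\Lambda$ and with $f,g$ independent of $A$, whose optimal values are*
$$p\Lambda+\min_{c\in\mathcal L}\ \min_{u\in u(T^0)}\big\{A(u)-T_c(z)+\chi_c(z)\big\}.\tag{5.1}$$
*Let $\hat t$ be the projection of $t\in\widehat T$ onto $T^0$. Answers can be chosen to depend on $A$ only through its restriction to an arbitrarily small neighbourhood of $u(\hat t)$.*

*Proof.* The function $\bar A(g)=g_pA(u(g))$ is a maximum of affine functions of $g$ with bounded coefficients. Let $\Omega(A)$ consist of all $(g,\pi,y)$ with
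$$g\in T^0,\qquad \pi\in R_+^{\mathcal L},\qquad \sum_c\pi_c=g_p,\qquad \bar A(g)\le y\le\Lambda.$$
Set
$$f_i=\Lambda g_i+2\sum_c\pi_cc_i^3\ \ (i\le d),\qquad f_p=\Lambda g_p+y-3\sum_c\pi_c\|c\|_2^2.$$
For large $\Lambda$, we have $\bar A<\Lambda$ and $0\le f_i\le2\Lambda g_i$. The identity $\sum_i(2c_i^3/z_i-3c_i^2)=\chi_c(z)-T_c(z)$ gives (5.1).

Minimize the objective of $(\mathrm P_t)$ over $s,\pi,y$. The result is $p\Lambda+\Lambda\sum_i|g_i-t_i|/t_i$ plus a function of $g$ whose Lipschitz constant depends only on $p$. For large $\Lambda$, this forces $g=\hat t$ and $y=\bar A(\hat t)$. The optimal $s$ and $\pi$ can be chosen independently of $A$. By convexity, the set of optimal multipliers is determined by the feasible set near this solution. Choose the multiplier of least norm. □

For $t\in T^0$ these answers have $s=0$, so they are also valid for the subproblem of [11] without slack variables.

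### 5.2 The lower bound for $k$ batches

**Example 1.** Put $L=k-1$, $\varrho=8^{-k}/(100d)$ and $\ell_0=1/10$. Let $\ell_1,\dots,\ell_L$ satisfy $0<\ell_j\le\varrho\ell_{j-1}$. Define
$$\|(z,\sigma)\|_{(j)}=\ell_j\|z\|_\infty+|\sigma|,\qquad a_0=0,\qquad a_{j+1}=a_j+8^{-j}\ell_j^2/4.$$

We build a tree whose nodes are points $c=(z_c,\sigma_c)$. The root is $(\mathbf 1,3/4)$. A node $c$ of depth $j<L$ has an independent offset $\vartheta_c$, uniform on $[-\varrho\ell_j^2,\varrho\ell_j^2]$. Its children are the points $(z,\sigma_c+\vartheta_c)$ with
$$z\in z_c+3\ell_{j+1}\mathbb Z^d,\qquad \|z-z_c\|_\infty\le\varrho\ell_j.$$
The *cell* of a node $c$ of depth $j$ is $\{u\mid\|u-c\|_{(j)}\le\ell_j^2\}$. Every point in the cell of a child satisfies $\|u-c\|_{(j)}\le3\varrho\ell_j^2$. Thus cells are nested, and they lie in $u(T^0)$. Cells of equal depth have disjoint $z$-projections. The number $n_j$ of nodes of depth $j$ is at least $\ell_j^{-d}/C$. Here and below, $C$ depends on $p$ and $k$.

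Let $\mathcal L$ be the set of $z$-coordinates of the leaves, which is not random. Write $T_c,\chi_c$ for $T_{z_c},\chi_{z_c}$. A node of depth $j$ carries the piece
$$P_c(u)=T_c(z)+a_j+8^{-j}\|u-c\|_{(j)}.$$
Abbreviate $\ell=\ell_L$, $a=a_L$, $\tau=8^{-L}$ and $\|\cdot\|=\|\cdot\|_{(L)}$. Each leaf also carries the *cap* $T_c+a+\tau\ell^2/4$. Let $A_*$ be the maximum of all pieces and caps.

Independently of the offsets, choose a uniform *target* leaf $c^\circ$. Choose $u^\circ=(z^\circ,\sigma^\circ)$ uniformly subject to $\|z^\circ-z_{c^\circ}\|_\infty\le\varrho\ell$ and $|\sigma^\circ-\sigma_{c^\circ}|\le\varrho\ell^2$. Given $0<\eta\le\varrho\ell^2$, obtain $A_i$, $i=0,1$, from $A_*$ by replacing the target's cap with the *cone*
$$T_{c^\circ}(z)+a+\tau\ell^2/8+(\tau/8)\max\{\|u-u^\circ\|,\ i\eta\}.$$
All three functions meet the coefficient bound of Section 5.1. Let $v_*,v_0,v_1$ be the corresponding optimal values.

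**Theorem 5.2.** *Fix $p\ge2$ and $k\ge1$. There are $M=M(p)$ and $C=C(p,k)$ such that, for all small $\varepsilon$, every successful $k$-batch method solves at least $\varepsilon^{-\nu_k}/C$ programs in the worst case over instances with $T^0=[1,2]^p$ and admissible answers. With no limit on the number of batches, at least $\varepsilon^{-(p-1)/2}/C(p,2)$ programs are needed.*

*Proof.* We first show that the structure below a node is invisible outside its cell. Let $c'$ be a child of a node $c$ of depth $j$, and let $D=\|u-c\|_{(j)}>\ell_j^2$. Each of
$$T_{c'}(z)-T_c(z),\qquad a_{j+1}-a_j,\qquad 8^{-j-1}\|u-c'\|_{(j+1)}$$
is at most $8^{-j}D/4$. For the first, use $T_{c'}-T_c\le2d\varrho D$. For the third, use $\|u-c'\|_{(j+1)}\le2D$. Hence $P_{c'}(u)<P_c(u)$. In the same way, the cap or cone of a leaf $c$ is below $P_c$ outside its cell. By induction and nesting:

(∗) *Outside the cell of $c$, every other function carried by the subtree of $c$ is strictly below $P_c$.*

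Next we compare the optimal values. At $u^\circ$, a proper ancestor of the target of depth $j$ has piece at most
$$\|z^\circ\|_2^2+a_j+3\varrho8^{-j}\ell_j^2\le\|z^\circ\|_2^2+a.$$
Let $b$ be a sibling, of depth $j$, of the target or of one of its ancestors. Then $J=\|z^\circ-z_b\|_\infty\ge2\ell_j$ and $|\sigma^\circ-\sigma_b|\le\ell_j^2$. Thus
$$P_b(u^\circ)\le\|z^\circ\|_2^2-J^2+a_j+\ell_jJ+\ell_j^2\le\|z^\circ\|_2^2+a.$$
By (∗), the same bound holds for the whole subtree of $b$. Moreover,
$$\|z^\circ\|_2^2\le T_{c^\circ}(z^\circ)+d\varrho^2\ell^2,\qquad P_{c^\circ}(u^\circ)\le T_{c^\circ}(z^\circ)+a+2\varrho\tau\ell^2.$$
So the cone attains the maximum $A_0(u^\circ)$, and (5.1) gives
$$v_0\le\bar v:=p\Lambda+a+\tau\ell^2/8+\chi_{c^\circ}(z^\circ).$$

Direct estimates give
$$\chi_{c^\circ}(z^\circ)\le3d\varrho^2\ell^2\le\tau\ell^2/16,\qquad \|\nabla\chi_{c^\circ}(z^\circ)\|_1\le6d\varrho\ell\le\tau\ell/16.$$
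A leaf that keeps its cap therefore contributes at least $p\Lambda+a+\tau\ell^2/4\ge\bar v+\tau\ell^2/16$ in (5.1). By convexity, $\chi_{c^\circ}(z)\ge\chi_{c^\circ}(z^\circ)-\tau\|u-u^\circ\|/16$. So for $A_1$ the target contributes at least $\bar v+\tau\eta/16$. We conclude that
$$v_1\ge v_0+\tau\eta/16,\qquad v_*\ge v_0+\tau\ell^2/16.\tag{5.2}$$

Now take a $k$-batch method that solves at most $N$ programs. Fix its random bits and run it on $A_*$. A query $t$ *hits* a node if $u(\hat t)$ lies in its cell. Let $c_j$ be the node of depth $j$ on the path to the target. It is uniform among the $n_j$ nodes and independent of the run. For $1\le j\le L$, let $\mathcal H_j$ be the event that batch $j$ hits $c_j$ although batches $1,\dots,j-1$ missed $c_{j-1}$.

Fix a node $b$ of depth $j-1$, and condition on all offsets except $\vartheta_b$. By (∗) and Lemma 5.1, the event that the first $j-1$ batches miss $b$ does not depend on $\vartheta_b$. On that event, batch $j$ does not depend on $\vartheta_b$ either. A query in that batch can hit only the child selected by its $z$-coordinate, and does so with probability at most $\ell_j^2/(\varrho\ell_{j-1}^2)$. Summing over $b$ and using the disjoint $z$-projections, we get
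$$\Pr(\mathcal H_j)\le\frac{N\ell_j^2}{\varrho\ell_{j-1}^2n_j}\le\frac{CN\ell_j^{p+1}}{\ell_{j-1}^2}.$$
Let $\mathcal H_k$ be the event that batch $k$ contains a query with $\|u(\hat t)-u^\circ\|\le\eta$. Such a query hits the target. Since the target and the position of $u^\circ$ within its cell are independent of the run,
$$\Pr(\mathcal H_k)\le\frac N{n_L}\Big(\frac\eta{\varrho\ell^2}\Big)^p\le\frac{CN\eta^p}{\ell^{p+1}}.$$

Suppose none of these events occurs. By induction and nesting, the first $j$ batches miss $c_j$ for every $j\le L$. By (∗), the runs on $A_*,A_0,A_1$ agree through batch $k-1$ and choose the same last batch. The functions $A_0$ and $A_1$ agree where $\|u-u^\circ\|>\eta$, so their last answers also agree.

Choose a small constant $\theta=\theta(p,k)>0$, and set
$$\ell_j^{p+1}=\theta\ell_{j-1}^2/N,\qquad \eta^p=\theta\ell_L^{p+1}/N.$$
The events then have total probability below $1/3$. Up to constants, $\ell_j=N^{-\alpha_j}$, where
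$$\alpha_0=0,\qquad \alpha_j=\frac{1+2\alpha_{j-1}}{p+1}.$$
These exponents increase strictly and stay below $1/(p-1)$. Hence $\ell_j\le\varrho\ell_{j-1}$ and $\eta\le\varrho\ell^2$ hold for large $N$, which we may assume by increasing $N$ to a constant.

Up to a constant, $\eta=N^{-\beta_k}$ with $\beta_k=(1+(p+1)\alpha_{k-1})/p$. We have $\beta_1=1/p$ and $\beta_{k+1}=2(1+\beta_k)/(p+1)$, so $\beta_k=1/\nu_k$ by (1.1). By (5.2), success requires $\varepsilon\ge\tau\eta/16$. This proves the first assertion.

For the second, use the tree with $k=2$ and choose $\ell$ so that $\tau\ell^2/16=2\varepsilon$. The runs on $A_*$ and $A_0$ agree until the target is hit. In any number of batches, this happens with probability at most $N/n_1$. By (5.2), success requires $N\ge n_1/3\ge\varepsilon^{-d/2}/C$. □

### 5.3 Optimal values alone

The last example shows that these rates cannot be reached by treating (EP1) as a black-box problem on $T^0$.

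**Example 2.** Let $c_1,\dots,c_d$ be independent and uniform on $[3/4,5/4]$, and put $c_p=1$ and $\eta=2\varepsilon\le1/2$. Let $\Pi\subset R^p$ be the convex hull of the points with $i$th coordinate $c_i$ and all other coordinates zero. Let $\Pi'=\operatorname{conv}(\Pi\cup\{(1-\eta)c/p\})$. With $f,g$ as coordinates and $M=4$, define
$$\Omega=\{(f,g)\mid g\in[1,2]^p,\ f\in\theta\Pi\text{ for some }\theta\text{ with }\max_ig_i/c_i\le\theta\le3\}.$$
Define $\Omega'$ in the same way from $\Pi'$.

**Theorem 5.3.** *For fixed $p\ge2$ and small $\varepsilon$, a successful method that receives only values $h(t)$, $t\in T^0$, needs at least $\varepsilon^{-(p-1)}/C$ values in the worst case, whatever the number of batches. Here $C$ depends only on $p$.*

*Proof.* Put $q_i=c_i/t_i$, and let $\bar q$ be their mean. Lowering $g_i$ below $t_i$ saves at most $1/t_i$ per unit and costs $4/t_i$ in slack. Hence $g=t$ and $\theta=1/\min_iq_i$ are optimal. The two value functions on $T^0$ are
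$$h(t)=1,\qquad h'(t)=\min\{1,\ (1-\eta)\bar q/\min_iq_i\}.$$
Their minima are $1$ and $1-\eta$, the latter attained at $t=4c/3$.

If $h'(t)<1$, then $\max_iq_i<(1+2p\eta)\min_iq_i$. So each $c_i$ is within a factor $1+2p\eta$ of $t_i/t_p$. For a given $t$, this has probability at most $C\varepsilon^d$. The run on $\Omega$ is independent of $c$. Therefore $N$ values distinguish $\Omega$ from $\Omega'$ with probability at most $CN\varepsilon^d$, and this must be at least $1/3$. □

## 6 Conclusion

For fixed $p$, $k$ and bounds on the data, the worst-case number of fixed-denominator programs needed to solve (P) in $k$ batches is $\varepsilon^{-\nu_k}$ up to logarithmic factors. The exponent $p$ in [11] is the exact exponent for one batch. Every further batch lowers it, and no fixed number of batches reaches the limit $(p-1)/2$. The gain comes from a monotone map that combines the primal solution with the multipliers. The values of the outer objective on $T^0$ cannot replace it.

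We have not determined the exact power of the logarithm or the best dependence on $p$ and $\kappa$. The algorithm has not been tested numerically. Its constants are large, and a practical version would need a cheaper way to choose the cover in Step 2 of the procedure.
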